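\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\KD}{\mathrm{KD}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Linear Regime and Delayed Condensation\\ for Two-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scale of initialization decides whether a wide neural network stays near its starting point or condenses onto a few directions. Chen et al.~\cite{chen} proposed a phase diagram for two-layer networks with smooth activations. We prove that condensation occurs in a strictly larger region than theirs, and for activations of every multiplicity. In the new region the network first fits the linear part of the labels, and then condenses on the global maximizers of an explicit polynomial. For input weights that vanish with the width, we also find the exact boundary of the regime in which all neurons stay near initialization. It depends on the polynomial degree of the labels. In this range of scales, the linear-regime theorem of \cite{chen} and its conjecture on the critical regime hold for linearly independent inputs, and otherwise fail for almost all labels.
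\end{abstract}

\section{Introduction}

Wide neural networks (NNs) train in very different ways at different scales of initialization. At large scales the parameters barely move, and training is governed by the neural tangent kernel \cite{jacot,chizat}. At small scales the input weights grow along a few directions, which is known as condensation \cite{maennel,luo,overview}.

Let the width be $m$, and let the output and input weights start at scales $m^{-\gamma_1}$ and $m^{-\gamma_2}$. Put $\gamma=\gamma_1+\gamma_2$ and $\gamma'=\gamma_1-\gamma_2$, and write $\RD$ for the relative change of the input weights. For smooth activations with $\sigma(0)=0$ and $\sigma'(0)=1$, Chen et al.~\cite{chen} make three statements.
\begin{itemize}
\item If $\gamma<1$ or $\gamma'>\gamma-1$, then $\sup_t\RD\to0$ (their Theorem 1).
\item If $\gamma>1$ and $\gamma'<\gamma-1$, then $\sup_t\RD\to\infty$, and the weights condense along $\sum_iy_ix_i$ (their Theorem 2).
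\item On the common boundary, $\sup_t\RD$ is conjectured to be of order one.
\end{itemize}
This is the same diagram as for ReLU networks \cite{luo}. A smooth activation, however, is almost linear on small weights, and a linear model cannot fit generic labels when there are more samples than dimensions. We show that the unfitted part of the labels changes the diagram. Table~\ref{tab} displays the simplest case.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Region & In \cite{chen} & This paper\\
\hline
$\gamma_1+2\gamma_2<1$ & linear & linear\\
$\gamma_1+2\gamma_2>1,\ \gamma<1$ & linear & condensed on new directions\\
$\gamma=1$ & $\RD$ conjectured bounded & $\RD\to\infty$\\
$\gamma>1$ & condensed on $\sum_iy_ix_i$ & condensed on $\sum_iy_ix_i$\\
\hline
\end{tabular}
\caption{The region $\gamma'<0$, $\gamma_2>0$, for SiLU and labels of degree two.}\label{tab}
\end{table}

Firstly, we enlarge the condensed regime. We prove condensation in an open region with $\gamma<1$, and for activations vanishing to any order at the origin. We identify the directions and, when the leading nonlinearity is at least cubic and $\gamma'<0$, the condensation time with its constant.

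Secondly, we determine the linear regime. For $\gamma_2>0$ and labels of degree $q$, all neurons stay near initialization for all time if and only if
\[
q\gamma_2+\min\{\gamma_1,\gamma_2\}<1 .
\]
The boundary in \cite{chen} is the case $q=1$. We also decide for which inputs the conjecture on the critical regime holds.

Section~\ref{s:related} reviews earlier work and Section~\ref{s:prelim} fixes the setting. The theorems are stated in Section~\ref{s:main}, the method is explained in Section~\ref{s:tech}, and Section~\ref{s:concl} lists what remains open. Full proofs are in the Appendix.

\section{Related Works}\label{s:related}

The closest work is \cite{chen}, which we cite in its arXiv version of March 2023. It builds on the ReLU diagram of Luo et al.~\cite{luo}. Li, Luo and Zhou~\cite{li} study its lazy side for deep networks. Chen, Luo and Wang~\cite{multi} follow the condensed dynamics to a second loss plateau, for $\gamma_1=\gamma_2>1/2$, whitened inputs and tanh-like activations. Their scales lie inside the condensed region of \cite{chen}.

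For activations of multiplicity $p$, Zhou et al.~\cite{zhou} give experiments, and a leading-order analysis for $p=1$ or one-dimensional inputs. Kumar and Haupt~\cite{kumar} treat homogeneous networks of fixed size. They show that small weights either approach zero or align with a KKT point of a correlation function. In our setting the width diverges, the activation is not homogeneous, and the selected directions are global maximizers.

Several of our tools have precedents. The grading of a flat kernel by polynomial degree is known in approximation theory \cite{flat}. The kernel bootstrap is that of Du et al.~\cite{du}, and label-dependent displacement bounds appear in \cite{arora}. Lemma~\ref{l:action} is a perturbed form of the condition-number-free path length bound for quadratic objectives \cite{gupta}. Monotonicity of the normalized correlation is standard for homogeneous flows, see \cite{kumar}. That the best initialized component grows first is familiar from tensor decomposition \cite{ge}. The role of the quadratic term after removal of a linear fit appears in \cite{damian}, and degree-by-degree learning in \cite{berthier}. In the critical regime we use the conserved imbalance of linear networks, as in \cite{min,zhang}.

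\section{Preliminaries}\label{s:prelim}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\hat u=u/|u|$, and $\avg X_k=m^{-1}\sum_{k\le m}X_k$. We set $L=\sqrt{2\log m}$. The sample $\{(x_i,y_i)\}_{i\le n}\subset\R^d\times\R$ is fixed while $m\to\infty$. Random quantities converge in probability, and ``w.h.p.'' means with probability tending to one. Positive constants $c,C$ may change from line to line. They may depend on quantities fixed earlier, but not on $m$ or on the neuron.

\subsection{Problem Setup}

The network $f_\theta(x)=\sum_{k\le m}a_k\sigma(w_k\cdot x)$ starts from independent weights $a_k(0)\sim N(0,\nu^2)$ and $w_k(0)\sim N(0,\eps^2I_d)$. Put
\[
\Phi(w)=n^{-1/2}\big(\sigma(w\cdot x_i)\big)_{i\le n},\qquad \y=n^{-1/2}(y_i)_{i\le n},\qquad r=\y-\sum_ka_k\Phi(w_k).
\]
The empirical risk is $\frac12|r|^2$, and its gradient flow is
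\begin{equation}\label{e:gf}
\dot a_k=\ip{r}{\Phi(w_k)},\qquad \dot w_k=a_k\nabla\Phi(w_k)^\top r .
\end{equation}
The flow exists for all time because $\int|\dot\theta|^2dt\le\frac12|r(0)|^2$. The residual obeys $\dot r=-\Theta r$, with tangent kernel $\Theta=\sum_k(\Phi\Phi^\top+a_k^2\nabla\Phi\nabla\Phi^\top)(w_k)$.

We use the relative distance of \cite{chen}, its neuron-wise version, and the relative change of the kernel:
\begin{gather*}
\RD(t)^2=\frac{\sum_k|w_k(t)-w_k(0)|^2}{\sum_k|w_k(0)|^2},\qquad
\RD_\infty(t)=\frac{\max_k|w_k(t)-w_k(0)|}{\max_k|w_k(0)|},\\
\KD(t)=\big\|\Theta(0)^{-1/2}\Theta(t)\Theta(0)^{-1/2}-I\big\|.
\end{gather*}
Condensation on a cone $\mathcal K\subset\R^d$ is measured by
\[
\CD_{\mathcal K}(t)=\frac{\sum_k\dist(w_k(t),\mathcal K)^2}{\sum_k|w_k(t)|^2}.
\]
When $\mathcal K$ is a line, $\CD_{\mathcal K}\to0$ is exactly the notion of condensation in \cite[Theorem 2]{chen}.

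\section{Main Results}\label{s:main}

\subsection{Activation function and input}

The following assumptions hold throughout.

\begin{assumption}
The activation $\sigma$ is real analytic on $\R$, is not a polynomial, and has $\sigma(0)=0$. We write $c_j=\sigma^{(j)}(0)/j!$.
\end{assumption}

\begin{assumption}
The inputs are nonzero and pairwise non-parallel, and $\y\ne0$.
\end{assumption}

\begin{assumption}
$\nu=\nu_0m^{-\gamma_1}$ and $\eps=\eps_0m^{-\gamma_2}$, where $\nu_0,\eps_0>0$, $\gamma_1\in\R$ and $\gamma_2>0$.
\end{assumption}

Examples are $\tanh$, SiLU, shifted softplus and $x\tanh x$. The half-plane $\gamma_2>0$ contains the whole condensed and critical regimes of \cite{chen}.

\begin{definition}[Levels and degree]
Let $\Phi_j(w)=n^{-1/2}c_j((w\cdot x_i)^j)_{i\le n}$ and
\[
V_j=\operatorname{span}\{\Phi_i(w):1\le i\le j,\ w\in\R^d\},\qquad V_0=\{0\}.
\]
The $j$-th level is $E_j=V_j\cap V_{j-1}^\perp$. We write $\Pi_j$ for the orthogonal projection on it and $\xi^{[j]}=\Pi_j\xi$. Let $Q=\min\{j:V_j=\R^n\}$, which is finite by Lemma~\ref{l:levels}. The degree of the labels is $q=\min\{j:\y\in V_j\}$. Finally,
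\[
\chi_j=j\gamma_2+\min\{\gamma_1,\gamma_2\}.
\]
\end{definition}

Almost every label vector has $q=Q$. Since $\chi_1=\min\{\gamma,\gamma-\gamma'\}$, the linear, critical and condensed regions of \cite{chen} are $\chi_1<1$, $\chi_1=1$ and $\chi_1>1$.

\begin{definition}[Directions]
Let $z=\frac{c_1}{n}\sum_iy_ix_i$, and let $p$ be the least $j\ge2$ with $c_j\ne0$. If $c_1\ne0$, let $\tilde y_i$ be the residuals of the least-squares fit of the labels by a function $x\mapsto\beta\cdot x$. If $c_1=0$, let $\tilde y_i=y_i$. Put
\[
h(u)=\ip{\y^{[p]}}{\Phi_p(u)}=\frac{c_p}{n}\sum_i\tilde y_i(u\cdot x_i)^p,\qquad h_*=\max_{|u|=1}|h(u)|,
\]
and $\mathcal K_h=\{u:|h(u)|=h_*|u|^p\}$.
\end{definition}

If $c_1=0$, then $p$ is the multiplicity of $\sigma$. If $|h|$ has a single pair of maximizers $\pm v$ on the sphere, then $\mathcal K_h=\R v$.

\subsection{Regime Characterization}

\begin{theorem}[Linear regime]\label{t:lin}
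Suppose $\chi_q<1$. Then w.h.p.\ the risk tends to zero as $t\to\infty$, and
\[
\sup_{t\ge0}\big(\RD(t)+\RD_\infty(t)+\KD(t)\big)\le m^{-\min\{1-\chi_q,\,1/2\}}(\log m)^C .
\]
\end{theorem}

\begin{theorem}[Sharpness of the linear regime]\label{t:sharp}
Suppose $\chi_q\ge1$.
\begin{enumerate}
\item[(a)] W.h.p.\ $\sup_t\RD_\infty(t)\ge c$. Unless both $\chi_1=1$ and $z\ne0$, we have $\sup_t\RD_\infty(t)\to\infty$.
\item[(b)] If $\chi_1<1$ and no $\chi_j$ equals $1$, then w.h.p.\ $\sup_t\KD(t)\ge c$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Condensed regime]\label{t:cond}
\leavevmode
\begin{enumerate}
\item[(a)] If $z\ne0$ and $\chi_1>1$, there are times $T_m$ with $\RD(T_m)\to\infty$ and $\CD_{\R z}(T_m)\to0$.
\item[(b)] Suppose $h\not\equiv0$ and
\begin{equation}\label{e:region}
\gamma_1+p\big(\gamma_2-\tfrac12\big)>0,\qquad\text{and either }\gamma_2>\tfrac12\ \text{ or }\ (p=2\text{ and }\gamma'<0).
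\end{equation}
If $c_1=0$ or $\gamma<1$, there are random times $T_m$ with
\[
\RD(T_m)\to\infty\qquad\text{and}\qquad\CD_{\mathcal K_h}(T_m)\to0 .
\]
If $c_1\ne0$ and $\gamma=1$, there are random times $T_m$ with $\RD(T_m)\to\infty$.
\item[(c)] In the first case of (b), let $p\ge3$ and $\gamma'<0$, and put
\[
T_m^*=\frac{(p-1)^{(p-1)/2}}{p\,(p-2)^{p/2}}\cdot\frac{1}{h_*\,\nu\,\eps^{p-2}\,(2\log m)^{(p-1)/2}} .
\]
One can take $T_m/T_m^*\to1$, while $\sup_{t\le(1-\omega)T_m^*}\RD(t)\to0$ for each fixed $\omega\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is \cite[Theorem 2]{chen}. Our short proof of it uses only $\sigma\in C^2$, $\sigma(0)=0$, $z\neq0$ and power laws up to factors $m^{o(1)}$, so it covers the hypotheses made there. Parts (b) and (c) are new. For $c_1=0$, the region \eqref{e:region} strictly contains $\{\chi_1>1\}$. For $c_1\ne0$, part (b) adds an open region disjoint from $\{\chi_1>1\}$, which we call the region of \emph{delayed condensation}. As in \cite{chen}, condensation refers to squared norm. When $p\ge3$ or $\gamma'\ge0$, the norm in (b) is carried by a vanishing fraction of the neurons.
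\end{remark}

\begin{theorem}[Critical regime]\label{t:crit}
Suppose $\chi_1=1$ and $z\ne0$.
\begin{enumerate}
\item[(a)] W.h.p.\ $\sup_t\RD(t)\ge c$ and $\sup_t\RD_\infty(t)\ge c$.
\item[(b)] If the inputs are linearly independent, then w.h.p.\ $\sup_t(\RD(t)+\RD_\infty(t))\le C$ and the risk tends to zero.
\item[(c)] If $h\not\equiv0$ and $\gamma'<0$, then $\sup_t\RD(t)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $c_1\ne0$. On the half-plane $\gamma_2>0$, consider the two assertions of \cite{chen} that $\sup_t\RD\to0$ whenever $\chi_1<1$, and that $\sup_t\RD$ is of order one whenever $\chi_1=1$. Both hold if the inputs are linearly independent. Otherwise, in particular if $n>d$, both fail for almost every label vector.
\end{corollary}

\begin{proof}
Independent inputs give $q=1$ and $z\ne0$, so Theorems~\ref{t:lin} and \ref{t:crit}(a,b) apply. For dependent inputs, Lemma~\ref{l:levels} shows that $h\not\equiv0$ for almost every $\y$. Apply Theorem~\ref{t:cond}(b) with $(\gamma_1,\gamma_2)=(0,\frac34)$ and $(0,1)$.
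\end{proof}

\begin{remark}
The discrepancy arises in \cite[Appendix B.1]{chen}, where the least eigenvalue of the normalized Gram matrices is taken to be of order one as $\eps\to0$. Their limit is $(x_i\cdot x_j)_{i,j}$, which is singular for dependent inputs.
\end{remark}

\subsection{A Worked Example}

Take the scaled SiLU $\sigma(x)=2x/(1+e^{-x})$, the inputs $(1,0),(0,1),(\frac12,\frac12)$, and the labels $1,1,0$. All assumptions of \cite{chen} hold. Here
\[
p=q=2,\qquad z=\tfrac13(1,1),\qquad h(u)=\tfrac1{36}(u_1-u_2)^2 .
\]
Let $\nu=1$. Training is linear for $0<\gamma_2<\frac12$. For $\frac12<\gamma_2<1$ the weights condense along $(1,-1)$. For $\gamma_2>1$ they condense along the orthogonal direction $(1,1)$.

\section{Technique Overview}\label{s:tech}

All proofs use a normalization that gives each level its own scale. Put
\[
\mu=\max\{\nu,\eps\},\qquad\rho=\eps/\mu,\qquad\vartheta=\nu/\mu,\qquad a_k=\mu b_k,\qquad w_k=\eps u_k .
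\]
Then $\max\{\rho,\vartheta\}=1$ and $m\mu\eps^j\asymp m^{1-\chi_j}$. Initially $(b_k,u_k)=(\vartheta\alpha_k,u_k^0)$, where the $g_k=(\alpha_k,u_k^0)$ are independent standard Gaussian vectors in $\R^{d+1}$. Define
\begin{gather*}
D=\sum_{i\le Q}\eps^i\Pi_i,\qquad\Psi(u)=D^{-1}\Phi(\eps u),\qquad M=\avg b_k\Psi(u_k),\\
G=\avg\big(\rho^2\Psi\Psi^\top+b_k^2\nabla\Psi\nabla\Psi^\top\big)(u_k),\qquad s=\frac{D^{-1}r}{m\mu}=\frac{D^{-1}\y}{m\mu}-M .
\end{gather*}
Thus $r=\y-m\mu DM$ and $\Theta=m\rho^{-2}DGD$. The \emph{clock of level $j$} is $\tau=\mu\eps^{j-2}t$, and a prime denotes $d/d\tau$. In this clock set
\[
\zeta=\eps^{-j}Dr=\Lambda s,\qquad\Lambda=m\mu\eps^{-j}D^2,\qquad P(u)=\ip{\zeta}{\Psi(u)} .
\]
The flow \eqref{e:gf} becomes, with no approximation,
\begin{equation}\label{e:flow}
b_k'=\rho^2P(u_k),\qquad u_k'=b_k\nabla P(u_k),\qquad M'=-s'=G\zeta .
\end{equation}

\subsection{Linear Regime}

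The condition number of $\Theta(0)$ may be a power of $m$, but $G(0)$ is well conditioned. The motion of every neuron is controlled by $\int|\zeta|\,d\tau$. While $G$ stays near $G(0)$, an $\ell^1$ Lyapunov function gives $\int|\zeta|\le C|s(0)|$, with $C$ independent of $\Lambda$. Since $s(0)\to0$ exactly when $\chi_q<1$, the threshold involves $q$ rather than $Q$.

For the converse, take the first level $j$ with $\y^{[j]}\ne0$ and $\chi_j\ge1$. The same estimate bounds the forces from the lower levels. A neuron in the Gaussian tail therefore feels an almost homogeneous force of degree $j$, and it grows before the bulk has moved.

\subsection{Condensed Regime}

For $\gamma<1$ the linear level is fitted at negligible cost. Each neuron then approximately follows $b'=\rho^2h(u)$, $u'=b\nabla h(u)$. If $p=2$ and $\rho\to0$, this equation is linear in $u$, and the extreme eigenvalues of $\nabla^2h$ dominate. Otherwise it blows up in finite time. The points $g_k/L$ fill the unit ball, so some neuron nearly attains the least possible blow-up time. Any neuron that grows by then must have a nearly optimal direction. The main work is to follow these neurons until they dominate the norm, while bounding their feedback through the linear level.

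\section{Conclusions}\label{s:concl}

For smooth activations the phase diagram depends on the data through the degree of the labels. The linear regime is $\chi_q<1$, and condensation extends beyond $\chi_1>1$ and to every multiplicity.

Some cases are not settled here. We do not treat $\gamma_2\le0$. In the part of $\{\chi_q\ge1\}$ not covered by Theorems~\ref{t:cond} and \ref{t:crit}, we show that $\RD_\infty$ diverges but do not determine the averaged quantity $\RD$. For dependent inputs on the critical ray $\gamma'\ge0$, we prove only a lower bound. We also do not describe training after the time $T_m$.

\appendix

\section{Estimates on the Levels and the Initialization}

\begin{lemma}[Levels]\label{l:levels}
\leavevmode
\begin{enumerate}
\item[(i)] $Q<\infty$. If $c_1\ne0$ and the inputs are linearly dependent, then $E_p\ne\{0\}$.
\item[(ii)] If $0\ne\xi\in E_j$, the polynomial $\ip{\xi}{\Phi_j(\cdot)}$ is not zero.
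\item[(iii)] For $\eps|u|\le1$ and $l=0,1,2$, we have $|\nabla^l(\Psi^{[j]}-\Pi_j\Phi_j)(u)|\le C\eps|u|^{j+1-l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Powers $(w\cdot x)^j$ span the homogeneous polynomials of degree $j$ in $x$. If $j\ge n-1$, then for each $i$ some product of $j$ linear forms vanishes at all inputs except $x_i$. So the evaluations of these polynomials span $\R^n$. Infinitely many $c_j$ are nonzero, hence $Q<\infty$.

If $c_1\neq0$ and $E_p=\{0\}$, then $V_1$ contains all entrywise products of $p$ of its elements. By induction it contains all products of $1+l(p-1)$ elements, for every $l$. Thus $V_1=\R^n$, and the inputs are independent.

(ii) Otherwise $\xi$ is orthogonal to $V_{j-1}$ and to the range of $\Phi_j$, hence to $V_j$.

(iii) Apply Taylor's theorem to $\Pi_j\Phi$, noting that $\Pi_j\Phi_i=0$ for $i<j$.
\end{proof}

\begin{lemma}[Initialization]\label{l:init}
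\leavevmode
\begin{enumerate}
\item[(i)] The set $\{g_k/L\}_{k\le m}$ converges in Hausdorff distance to the closed unit ball of $\R^{d+1}$.
\item[(ii)] For any deterministic $R=R_m\to\infty$, w.h.p.\ the fraction of $k$ with $|g_k|>R$ is at most $e^{-R^2/4}$.
\item[(iii)] W.h.p.\ $cI\preceq G(0)\preceq CI$ and $|M(0)|\le Lm^{-1/2}$.
\item[(iv)] Fix $\kappa>0$. W.h.p., whenever $\int_0^\tau|\zeta|\le m^{-\kappa}$, each $(b_k,u_k)$ and the matrix $G$ stay within $L^C\int_0^\tau|\zeta|$ of their initial values on $[0,\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A union bound gives $\max_k|g_k|\le(1+o(1))L$. For $|x|<1$, the ball of radius one about $Lx$ has Gaussian measure $m^{-|x|^2+o(1)}$, so w.h.p.\ it contains some $g_k$. Apply this to a finite net.

(ii) Use $\mathbb P(|g_k|>R)\le Ce^{-R^2/3}$ and Markov's inequality.

(iii) Let $\Psi_0=\sum_j\Pi_j\Phi_j$. By Lemma~\ref{l:levels}(iii) and the law of large numbers,
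\[
G(0)=\rho^2\,\mathbb E\,\Psi_0\Psi_0^\top+\vartheta^2\,\mathbb E\,\nabla\Psi_0\nabla\Psi_0^\top+o(1).
\]
For $\xi\ne0$, Lemma~\ref{l:levels}(ii) shows that $\ip{\xi}{\Psi_0}$ is a nonconstant polynomial. So both expectations are positive definite, and one of $\rho,\vartheta$ equals $1$. Given the $u_k^0$, the vector $M(0)$ is centered with second moment at most $m^{-1}\avg|\Psi(u_k^0)|^2$, which is $O(1/m)$ w.h.p.

(iv) On $|u|\le3L$, the map $\Psi$ and its first two derivatives are bounded by $L^C$. Integrating \eqref{e:flow} shows that no neuron leaves the ball of radius $3L$, and gives both bounds.
\end{proof}

From now on $m$ is large and we work on these events. By (iii), $\KD\asymp\|G-G(0)\|$.

\section{Linear Regime}

\subsection{A bound independent of the condition number}

\begin{lemma}\label{l:action}
Let $G_0$ and $\Lambda$ be symmetric positive definite matrices of size at most $n$, with $c_0I\preceq G_0\preceq c_0^{-1}I$. There are $\eta,C>0$, depending only on $c_0$ and $n$, with the following property. If $s'=-G(\tau)\Lambda s+f(\tau)$ and $\|G(\tau)-G_0\|\le\eta$ on $[\tau_0,\tau_1]$, then on this interval
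\[
\int|\Lambda s|\le C\Big(|s(\tau_0)|+\int|f|\Big),\qquad\sup|\Lambda s|\le C\big(|\Lambda s(\tau_0)|+\sup|f|\big).
\]
\end{lemma}

\begin{proof}
Write $G_0^{1/2}\Lambda G_0^{1/2}=O\Delta O^\top$, with $O$ orthogonal and $\Delta$ positive diagonal. Put $x=O^\top G_0^{-1/2}s$ and $\pi=\Delta x=O^\top G_0^{1/2}\Lambda s$. Then $|x|\asymp|s|$, $|\pi|\asymp|\Lambda s|$, and
\[
x'=-(I+E)\pi+\tilde f,\qquad\|E\|\le\eta/c_0,\qquad|\tilde f|\le C|f| .
\]
Choose $\eta$ so that $E$ has norm at most $\frac12$ on both $\ell^1$ and $\ell^\infty$. Since $x_i$ and $\pi_i$ have the same sign, almost everywhere
\[
|x|_1'\le-\tfrac12|\pi|_1+|\tilde f|_1,\qquad|\pi_i|'\le-\Delta_{ii}\big(|\pi_i|-\tfrac12|\pi|_\infty-|\tilde f|_\infty\big).
\]
Integrating the first inequality gives the first bound. By the second, $|\pi|_\infty$ cannot increase while it exceeds $2\sup|\tilde f|_\infty$.
\end{proof}

We fix this $\eta$ for $G_0=G(0)$. It also serves for the compression of $G(0)$ to any subspace.

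\subsection{Proof of Theorem~\ref{t:lin}}

Use any clock, and let $\kappa=\min\{1-\chi_q,\frac12\}$. Since $\y\in V_q$,
\[
|s(0)|\le\frac{|\y|}{m\mu\eps^q}+|M(0)|\le CLm^{-\kappa}.
\]
As long as $\|G-G(0)\|\le\eta$, Lemma~\ref{l:action} gives $\int|\zeta|\le CLm^{-\kappa}$. By Lemma~\ref{l:init}(iv), all neurons and $G$ then stay within $L^Cm^{-\kappa}$ of their initial values. Hence $\|G-G(0)\|$ never reaches $\eta$, and these bounds hold for all time. Finally $\Theta(t)\succeq\frac12\Theta(0)\succ0$, so $r(t)\to0$. \qed

\subsection{Proof of Theorem~\ref{t:sharp}}

Let $j$ be the least index with $\y^{[j]}\ne0$ and $\chi_j\ge1$. Note that $\y^{[1]}\ne0$ if and only if $z\ne0$. The case $j=1$ is treated in Section~\ref{a:first} for $\chi_1>1$ and in Appendix~\ref{a:crit} for $\chi_1=1$. It does not occur in part (b).

So let $j\ge2$, and use the clock of level $j$. The polynomial $h_j=\ip{\y^{[j]}}{\Phi_j}$ is not zero. By the symmetry $(a,\y)\mapsto(-a,-\y)$, we may assume that it takes a positive value. By Sard's theorem, choose $0<\varphi_0<\varphi_1<\max_{|u|=1}h_j$ with $\varphi_0$ a regular value of $h_j$ on the sphere.

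\medskip\noindent\emph{Step 1: the force is bounded.}
Subscripts $<$ and $\ge$ denote components in $V_{j-1}$ and $V_{j-1}^\perp$. For a small $\delta_0\in(0,1)$, let $\tau_*$ be the first time at which
\[
\|G-G(0)\|=\eta\qquad\text{or}\qquad|r_\ge-\y_\ge|=\delta_0 .
\]
On $[0,\tau_*]$ we have $|\zeta_\ge|\le|r_\ge|\le C$ and
\[
s_<'=-G_{<<}\Lambda s_<-G_{<\ge}\zeta_\ge .
\]
By the minimality of $j$, there is $\kappa>0$ with $|s_<(0)|+|M(0)|\le m^{-\kappa}$. Lemma~\ref{l:action} and $M'=G\zeta$ give, for $\tau\le\tau_*$,
\begin{equation}\label{e:force}
\int_0^\tau|\zeta|\le C(m^{-\kappa}+\tau),\qquad|r_\ge-\y_\ge|\le m\mu\eps^j|M|\le Cm^{1-\chi_j}(m^{-\kappa}+\tau).
\end{equation}
By Lemma~\ref{l:init}(iv), $\tau_*>m^{-\kappa}$, and up to time $m^{-\kappa}$ each neuron moves by $O(m^{-c})$. By \eqref{e:force}, some $\tau_0\le m^{-\kappa}$ has $|\zeta(\tau_0)|\le C$. The second bound of Lemma~\ref{l:action} now gives $|\zeta|\le C$ on $[\tau_0,\tau_*]$, with $C$ independent of $\delta_0$.

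Recall that $\zeta^{[i]}=\eps^{i-j}r^{[i]}$. On $[\tau_0,\tau_*]$, Lemma~\ref{l:levels}(iii) therefore yields
\begin{align}
|P(u)|+(1+|u|)|\nabla P(u)|&\le C(1+|u|)^j&&\text{for }|u|\le\delta_0/\eps,\label{e:Pbound}\\
|P(u)-h_j(u)|+|u|\,|\nabla P(u)-\nabla h_j(u)|&\le C\delta_0|u|^j&&\text{for }1/\delta_0\le|u|\le\delta_0/\eps.\label{e:Papprox}
\end{align}
In \eqref{e:Papprox}, the levels below $j$ contribute $O(|u|^{j-1})$, and the remaining error is $O(\delta_0|u|^j+\eps|u|^{j+1})$.

\medskip\noindent\emph{Step 2: an invariant cone.}
Fix $\delta_0$ small enough. Where $h_j(\hat u)\ge\varphi_0$ and \eqref{e:Papprox} applies, we have $b'\ge c\rho^2|u|^j$. If also $b>0$, then
\[
|u|'\ge cb|u|^{j-1},\qquad h_j(\hat u)'\ge b|u|^{j-2}\,|\nabla_Sh_j(\hat u)|\,\big(|\nabla_Sh_j(\hat u)|-C\delta_0\big),
\]
where $\nabla_S$ is the spherical gradient. The last expression is positive when $h_j(\hat u)=\varphi_0$. So a neuron stays in the set $\{b>0,\ h_j(\hat u)>\varphi_0,\ |u|>1/\delta_0\}$ until time $\tau_*$ or until $|u|=\delta_0/\eps$.

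For $2/\delta_0\le R\le L$, call a neuron \emph{$R$-good} if $\alpha_k\ge R$, $|u_k^0|\ge R$ and $h_j(\hat u_k^0)\ge\varphi_1$. If $\vartheta=1$, such a neuron lies in the invariant set at time $\tau_0$, with $b_k\ge R/2$. Otherwise $\rho=1$ and $b_k(\tau_0)\ge-m^{-c}$. Then $b_k'\ge cR^j$ makes $b_k$ positive within time $O(m^{-c})$, during which $u_k$ moves by $o(1)$. After a further time $R^{1-j}$ we have $b_k\ge cR$.

In both cases $(\log|u_k|)'\ge cR^{j-1}$ from time $2R^{1-j}$ on. Thus every $R$-good neuron satisfies
\begin{equation}\label{e:growth}
\sup_{[0,\tau]}|u_k|\ge\min\big\{\delta_0/\eps,\ cR\exp(cR^{j-1}\tau)\big\},\qquad\tau\le\tau_* .
\end{equation}

\medskip\noindent\emph{Step 3: part (a).}
Fix $K$ and suppose that $|u_k|\le KL$ for all neurons and all times. By Lemma~\ref{l:init}(i), an $L/2$-good neuron exists. Let $\bar\tau=SL^{1-j}$, with the constant $S$ so large that the right side of \eqref{e:growth} exceeds $KL$. To reach a contradiction it suffices to show $\tau_*>\bar\tau$.

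Work up to time $\min\{\tau_*,\bar\tau\}$. By \eqref{e:force}, $|r_\ge-\y_\ge|=o(1)$. By \eqref{e:Pbound}, $|b_k|\le CL$ for all $k$. A neuron with $|g_k|\le L^{1/(4Q)}$ has speed $O(L^{1/4})$ after $\tau_0$, so it moves by $O(L^{-3/4})$. Its summand in $G$ has Lipschitz constant $O(L^{1/2})$, and so changes by $o(1)$. The other neurons have summands of size $O(L^{2Q})$, and by Lemma~\ref{l:init}(ii) their fraction is smaller than any power of $1/L$.

Hence $\|G-G(0)\|=o(1)$ and $\tau_*>\bar\tau$. As $K$ was arbitrary, $\sup_t\RD_\infty\to\infty$.

\medskip\noindent\emph{Step 4: part (b).}
Here $\chi_j>1$. Suppose that $\|G-G(0)\|<\eta$ for all time. By \eqref{e:force}, $\tau_*$ exceeds any fixed $\bar\tau$ for large $m$. On $[\tau_0,\bar\tau]$ we have $\avg|u_k'|^2\le\zeta^\top G\zeta\le C$, so
\[
\avg\sup_{[0,\bar\tau]}|u_k|^2\le C(1+\bar\tau^2).
\]
On the other hand, w.h.p.\ a fixed positive fraction of the neurons are $2/\delta_0$-good. By \eqref{e:growth}, the left side is at least $ce^{c\bar\tau}$. The constants do not depend on $\bar\tau$, so a large $\bar\tau$ gives a contradiction. \qed

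\section{Condensed Regime}

Write $J=\nabla\Phi(0)$. Its range is $E_1$, and $z=J^\top\y$.

\subsection{The first level: proof of Theorem~\ref{t:cond}(a)}\label{a:first}

Let $z\ne0$ and $\chi_1\ge1$, and use the clock of level $1$. Then $|r|\le|r(0)|\le C$. With $\ell=J^\top r$ and $\eps|u|\le1$,
\[
P(u)=\ell\cdot u+O(\eps|r||u|^2),\qquad\nabla P(u)=\ell+O(\eps|r||u|).
\]
As long as $\int_0^\tau|r|$ is bounded by a fixed constant, Gronwall's inequality gives
\begin{equation}\label{e:linmap}
\begin{pmatrix}b_k\\u_k\end{pmatrix}=Z(\tau)\begin{pmatrix}\vartheta\alpha_k\\u_k^0\end{pmatrix}+O(\eps L^2),\qquad
Z'=\begin{pmatrix}0&\rho^2\ell^\top\\\ell&0\end{pmatrix}Z,\qquad Z(0)=I,
\end{equation}
with $Z$ bounded. Hence $u_k-u_k^0=Ng_k+o(1)$, where $N=(\vartheta Z_{ub},\,Z_{uu}-I)$. By Lemma~\ref{l:init}(i) and $\avg g_kg_k^\top\to I$,
\begin{equation}\label{e:RDN}
\RD=\|N\|_{\mathrm F}/\sqrt d+o(1),\qquad\RD_\infty=\|N\|+o(1).
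\end{equation}

Now let $\chi_1>1$ and fix $\tau$. On $[0,\tau]$ we have $|r-\y|\le Cm\mu\eps\avg|b_k||u_k|=o(1)$, so $\ell=z+o(1)$. Up to an error $o(1)(1+|g_k|)$, the component of $u_k$ orthogonal to $z$ is unchanged, and
\[
u_k\cdot\hat z=\cosh(\rho|z|\tau)\,u_k^0\cdot\hat z+\vartheta\rho^{-1}\sinh(\rho|z|\tau)\,\alpha_k .
\]
Since $\rho=1$ or $\vartheta=1$, we get $\avg(u_k\cdot\hat z)^2\ge|z|^2\tau^2-o(1)$. This holds for every fixed $\tau$. Letting $\tau\to\infty$ slowly enough with $m$ gives $\RD\to\infty$, $\RD_\infty\to\infty$ and $\CD_{\R z}\to0$. \qed

\subsection{Effective dynamics at level $p$}

For the rest of this appendix assume $h\not\equiv0$, \eqref{e:region}, and either $c_1=0$ or $\gamma\le1$. These imply $\chi_p>1$. If $c_1\ne0$ they also imply $\gamma'<0$, so that $\vartheta=1$ and $\rho\le m^{-c}$. We call $c_1\ne0$, $\gamma=1$ the \emph{critical case}. We have $|s^{[1]}(0)|\le C$ in the critical case, and $|s^{[1]}(0)|\le m^{-c}$ otherwise.

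Use the clock of level $p$, and split
\[
P=\ip{\zeta^{[1]}}{\Psi^{[1]}}+P_\perp,\qquad P_\perp(u)=\eps^{-p}\ip{(I-\Pi_1)r}{\Phi(\eps u)} .
\]
If $c_1=0$, the first term is absent. Define
\[
\delta(\tau)=\max_k\eps|u_k|+\mu\eps^p\sum_k|b_k||u_k|^p .
\]
The Taylor series of $(I-\Pi_1)\Phi$ starts with $\Pi_p\Phi_p$. While $\delta\le1$, it follows that $|(I-\Pi_1)(r-\y)|\le C\delta$, and that at each $u=u_k$
\begin{equation}\label{e:eff}
|P_\perp-h|+|u||\nabla P_\perp-\nabla h|\le C\delta|u|^p,\qquad|\Psi^{[1]}|\le C|u|,\qquad\nabla\Psi^{[1]}=J+O(\delta).
\end{equation}

Projecting \eqref{e:flow} on $E_1$ gives $(s^{[1]})'=-\Pi_1G\zeta^{[1]}-f$, where
\begin{equation}\label{e:f}
f=\avg\big(\rho^2\Psi^{[1]}P_\perp+b_k^2\nabla\Psi^{[1]}\nabla P_\perp\big)(u_k),\qquad|f|\le C\avg\big(\rho^2|u_k|^{p+1}+b_k^2|u_k|^{p-1}\big).
\end{equation}
If $\delta$ is small and $\avg b_k^2\ge c$, then $\Pi_1G\Pi_1\succeq c\Pi_1$. Since $\zeta^{[1]}=m\mu\eps^{2-p}s^{[1]}$, we then have
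\begin{equation}\label{e:feedback}
|s^{[1]}|'\le-c|\zeta^{[1]}|+|f|,\qquad\int_{\tau_0}^\tau|\zeta^{[1]}|\le C\Big(|s^{[1]}(\tau_0)|+\int_{\tau_0}^\tau|f|\Big).
\end{equation}

\subsection{Exponential growth: Theorem~\ref{t:cond}(b) for $p=2$ and $\gamma'<0$}

Let $H=\nabla^2h\ne0$ and $A(\tau)=\int_0^\tau|\zeta^{[1]}|$. Fix $\bar\tau$, a large $A_0$ and a small $\kappa>0$. Run the flow on $[0,\bar\tau]$ as long as
\[
A\le A_0,\qquad\max_k|u_k|\le m^\kappa,\qquad\max_k|b_k-\alpha_k|\le1 .
\]
Since $\chi_2>1$ and $\gamma_2>0$, we have $\delta\le m^{-c}$. By \eqref{e:eff}, $|u_k'|\le CL(A'+|u_k|)$, so $|u_k|\le e^{CL}=m^{o(1)}$. In turn $|b_k-\alpha_k|\le\rho^2m^{o(1)}$. So the last two constraints are never attained, and Duhamel's formula gives
\begin{equation}\label{e:duhamel}
u_k(\tau)=e^{\tau\alpha_kH}u_k^0+\alpha_k\int_0^\tau e^{(\tau-\tilde\tau)\alpha_kH}J^\top\zeta^{[1]}(\tilde\tau)\,d\tilde\tau+O(m^{-c}).
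\end{equation}

The uniform law of large numbers and the independence of $\alpha_k$ and $u_k^0$ give
\begin{equation}\label{e:lln}
\sup_{0\le\tau\le2\bar\tau}\big|\avg\alpha_k^le^{\tau\alpha_kH}u_k^0\big|=o(1)\quad(l=1,2),\qquad\avg(1+|\alpha_k|)^3e^{2\bar\tau\|H\||\alpha_k|}\le C_{\bar\tau}.
\end{equation}
By \eqref{e:f}, $f=JH\avg(\alpha_k^2u_k)+o(1)$, so $|f|\le C_{\bar\tau}A+o(1)$. Now \eqref{e:feedback} and Gronwall's inequality yield
\[
A\le C_{\bar\tau}\big(|s^{[1]}(0)|+o(1)\big),
\]
with $C_{\bar\tau}$ independent of $A_0$. For large $A_0$ the first constraint is therefore not attained either, and \eqref{e:duhamel} holds on $[0,\bar\tau]$.

Put $v_k=e^{\bar\tau\alpha_kH}u_k^0$. Then
\[
\avg|v_k|^2\to\tr e^{2\bar\tau^2H^2}\ge e^{2\bar\tau^2\|H\|^2}.
\]
By \eqref{e:duhamel} and \eqref{e:lln}, $\avg u_k(\bar\tau)\cdot v_k=\avg|v_k|^2+o(1)$. The Cauchy--Schwarz inequality gives $\avg|u_k(\bar\tau)|^2\ge e^{2\bar\tau^2\|H\|^2}-o(1)$. This includes the critical case.

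Outside the critical case $A=o(1)$, so $\avg|u_k(\bar\tau)-v_k|^2=o(1)$. Let $\lambda$ be the largest modulus of an eigenvalue of $H$ that is smaller than $\|H\|$, or $0$ if there is none. The cone $\mathcal K_h$ is the union of the spaces $\ker(H\mp\|H\|I)$. Projecting $v_k$ on the one that matches the sign of $\alpha_k$ gives $\dist(v_k,\mathcal K_h)\le e^{\bar\tau\lambda|\alpha_k|}|u_k^0|$. Since $\mathbb E\,e^{2\bar\tau\lambda|\alpha_k|}\le2e^{2\bar\tau^2\lambda^2}$, at time $\bar\tau$ we get
\[
\CD_{\mathcal K_h}\le2d\,e^{-2\bar\tau^2(\|H\|^2-\lambda^2)}+o(1).
\]
Let $\bar\tau\to\infty$ slowly enough with $m$. \qed

\subsection{Blow-up: the remaining cases of Theorem~\ref{t:cond}(b), and (c)}

Now $\gamma_2>\frac12$, and $p\ge3$ or $\gamma'\ge0$. In particular $p\ge3$ if $c_1\ne0$. Let $\rho_\infty,\vartheta_\infty$ be the limits of $\rho,\vartheta$. We compare neurons with solutions of
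\begin{equation}\label{e:limit}
\frac{dB}{dS}=\rho_\infty^2h(U),\qquad\frac{dU}{dS}=B\nabla h(U).
\end{equation}
Write $\varphi=\sign(B)h(\hat U)$ and $\mathcal E=\{(\vartheta_\infty\alpha,U):\alpha^2+|U|^2\le1\}$.

Consider also the scalar system
\[
\dot X=\rho_\infty^2Y^p,\qquad\dot Y=pXY^{p-1},
\]
started from $(|B|,|U|)$ with $(B,U)\in\mathcal E$. Let $\mathsf t_K$ be the infimum of the times at which $Y$ reaches $K$, and $\mathsf t_\infty$ the infimum of the blow-up times. The quantity $pX^2-\rho_\infty^2Y^2$ is conserved, and $p\ge3$ or $\rho_\infty>0$. Hence $0<\mathsf t_\infty<\infty$. Since $\mathcal E$ is compact, the solutions are uniformly bounded on compact subintervals of $[0,\mathsf t_\infty)$, so $\mathsf t_K\uparrow\mathsf t_\infty$ as $K\to\infty$.

If $\hat U$ maximizes $|h|$ and $Bh(U)\ge0$, then \eqref{e:limit} preserves $\hat U$ and reduces to the scalar system at speed $h_*$. So solutions from $\mathcal E$ blow up at times arbitrarily close to $\mathsf t_\infty/h_*$.

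\begin{lemma}[Fast neurons are aligned]\label{l:fast}
Let $(B,U)$ solve \eqref{e:limit} on $[0,S]$, with $|U(S)|\ge K\ge|U(0)|+1$. Then $Bh(U)\ge1/(2pS)$ at time $S$. If the solution starts in $\mathcal E$, then $\varphi(S)\ge\mathsf t_K/S$.
\end{lemma}

\begin{proof}
We have
\[
\frac{d}{dS}Bh(U)=\rho_\infty^2h^2+B^2|\nabla h|^2\ge0,\qquad\frac{d}{dS}|U|^2=2pBh(U),\qquad\frac{d}{dS}B^2=2\rho_\infty^2Bh(U).
\]
The first claim follows. While $Bh(U)\le0$, both $|B|$ and $|U|$ are nonincreasing. Afterwards $B$ keeps its sign, and $d\varphi/dS=|B||U|^{p-2}|\nabla_Sh(\hat U)|^2\ge0$. So throughout $[0,S]$, the derivatives of $|B|$ and $|U|$ are at most $\varphi(S)\rho_\infty^2|U|^p$ and $\varphi(S)p|B||U|^{p-1}$. The scalar vector field is nondecreasing in $X,Y\ge0$, so comparison gives $\mathsf t_K\le\varphi(S)S$.
\end{proof}

\noindent\emph{Step 1: the initial layer.}
Outside the critical case put $\tau_0=0$. In the critical case put $\tau_0=\eps$, and run the flow on $[0,\tau_0]$ as long as $|u_k|\le L^2$ and $|b_k-\alpha_k|\le1$ for all $k$. Then $\delta\le m^{-c}$ and $|f|\le L^C$, so \eqref{e:feedback} gives $\int|\zeta^{[1]}|\le C$. Hence
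\[
(b_k,u_k)=(\alpha_k,\ u_k^0+\alpha_k\beta)+O(m^{-c}),\qquad\beta=\int_0^\tau J^\top\zeta^{[1]},\qquad|\beta|\le C,
\]
and the constraints are not attained. Since $m\mu\eps^{2-p}\asymp\eps^{1-p}\ge\eps^{-2}$, the first inequality of \eqref{e:feedback} gives $|s^{[1]}(\tau_0)|\le m^{-c}$.

In all cases, then, $|s^{[1]}(\tau_0)|\le m^{-c}$. By Lemma~\ref{l:init}(i), there is a constant $R_0\ge2$ such that the points $(b_k,u_k)(\tau_0)/L$ lie in the ball of radius $R_0$. In the critical case they are $o(1)$-dense in the ball of radius $1/R_0$. Otherwise they converge to $\mathcal E$ in Hausdorff distance.

\medskip\noindent\emph{Step 2: the stopping time.}
Fix $\omega\in(0,\frac12)$. Outside the critical case, put $\bar S=(1+\omega)\mathsf t_\infty/h_*$ and choose $K\ge R_0+1$ with $\mathsf t_K\ge(1-\omega)\mathsf t_\infty$. In the critical case, put $K=R_0+1$ and take $\bar S$ larger than the blow-up time of some solution of \eqref{e:limit} from the ball of radius $1/R_0$. Let
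\[
S=L^{p-1}(\tau-\tau_0),\qquad A(\tau)=\int_{\tau_0}^\tau|\zeta^{[1]}| .
\]
For a small $\kappa>0$, let $\tau_*$ be the first time at which one of the following holds:
\begin{gather*}
\text{(I)}\ \ \avg|u_k|^2=m^{2\kappa},\qquad\text{(II)}\ \ \max_k|b_k|=m^\kappa(1+\rho m^{1/2+\kappa}),\\
\text{(III)}\ \ A=L^{-1/2},\qquad\text{(IV)}\ \ S=\bar S .
\end{gather*}
We will show that only (I) can occur. On $[\tau_0,\tau_*]$, using $\sum_k|u_k|^p\le(\sum_k|u_k|^2)^{p/2}$,
\[
\delta\le\eps m^{1/2+\kappa}+m^\kappa\big(\mu+\eps m^{1/2+\kappa}\big)\big(\eps m^{1/2+\kappa}\big)^p\le m^{-c}.
\]
The last step uses \eqref{e:region}, $\gamma_2>\frac12$ and the smallness of $\kappa$.

We now use \eqref{e:eff}, $A=o(1)$ and Gronwall's inequality. As long as $|u_k|/L$ is bounded by a fixed constant, so is $|b_k|/L$, and $(b_k,u_k)/L$ stays within $o(1)$ of any solution of \eqref{e:limit} that starts within $o(1)$ of it. This is uniform in $k$.

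Say that neuron $k$ \emph{escapes} at the first time $\tau_k\le\tau_*$ with $|u_k|=(K+1)L$. Put $\varphi_k=\sign(b_k)h(\hat u_k)$. Lemma~\ref{l:fast} gives
\begin{equation}\label{e:hit}
cL\le|b_k(\tau_k)|\le CL,\qquad\varphi_k(\tau_k)\ge c .
\end{equation}
Outside the critical case, since $\varphi\le h_*$, it also gives
\begin{equation}\label{e:opt}
\varphi_k(\tau_k)\ge\frac{1-\omega}{1+\omega}\,h_*-o(1),\qquad S(\tau_k)\ge(1-\omega)\frac{\mathsf t_\infty}{h_*}.
\end{equation}
The origin is an equilibrium of \eqref{e:limit}, so an escaping neuron must have $|g_k|\ge cL$. By Lemma~\ref{l:init}(ii), the fraction of escaping neurons is at most $m^{-c_*}$, where $c_*>0$ does not depend on $\kappa$.

\medskip\noindent\emph{Step 3: escaped neurons stay aligned.}
Drop the index $k$ and put $\psi=|b||u|^{p-2}$. For a large constant $C_1$, continue from $\tau_k$ as long as
\[
\varphi\ge\tfrac12\varphi(\tau_k),\qquad|u|\ge L,\qquad C_1^{-1}\le\frac{|b|}{L+\rho|u|}\le C_1 .
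\]
Then $|b|\le2C_1|u|$. By \eqref{e:flow}, \eqref{e:eff} and Euler's identity $u\cdot\nabla h=ph$,
\begin{gather}
(\log|u|)'=(p\varphi+O(\delta))\psi+O(A'),\label{e:rad}\\
\varphi'\ge-C(\delta\psi+A'),\qquad\big|(pb^2-\rho^2|u|^2)'\big|\le C\rho^2|u|^2(\delta\psi+A').\label{e:ang}
\end{gather}
By \eqref{e:rad}, $|u|$ is nondecreasing up to a factor $1+o(1)$. Since $|u|\le m^{1/2+\kappa}$, it also gives $\int\psi\le C\log m$. Hence $\int(\delta\psi+A')=o(1)$, and \eqref{e:ang} yields
\[
\varphi\ge\varphi(\tau_k)-o(1),\qquad pb^2=pb(\tau_k)^2+\rho^2\big(|u|^2-(K+1)^2L^2\big)+o(\rho^2|u|^2).
\]
Treat $|u|\le2(K+1)L$ and $|u|>2(K+1)L$ separately. With \eqref{e:hit}, the identity gives $|b|\asymp L+\rho|u|$, with constants independent of $C_1$. So for large $C_1$ none of the three constraints is attained, and all these estimates hold up to $\tau_*$. In particular (II) does not occur.

\medskip\noindent\emph{Step 4: the feedback is small.}
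If $c_1=0$, then $A=0$ and (III) cannot occur. For $p\ge3$, call neuron $k$ a \emph{bulk} neuron if $|g_k|\le L^{1/(p+1)}$. By \eqref{e:eff}, on $[\tau_0,\tau_*]$ it moves by at most
\[
C\big(L^{1/(p+1)}A+L^{p/(p+1)}L^{1-p}\big)=o(1).
\]
Let $c_1\ne0$. Then $\avg b_k^2\ge c$, so \eqref{e:feedback} applies. We bound $\int|f|$ through \eqref{e:f}, in three parts.
\begin{itemize}
\item Bulk neurons contribute $O(L\cdot L^{1-p})=O(1/L)$.
\item Other neurons have summands $O(L^{p+1})$ before they escape. By Lemma~\ref{l:init}(ii), they contribute $o(1/L)$.
\item After escape $\rho|u|\le C|b|$, so the summand is at most $C|b||u|\psi$. By \eqref{e:rad}, $\int_{\tau_k}^\tau|u|\psi\le C|u(\tau)|$. So the integral of the summand is at most $C(L|u(\tau)|+\rho|u(\tau)|^2)$. By Cauchy--Schwarz, escaped neurons contribute at most $C(Lm^{\kappa-c_*/2}+\rho m^{2\kappa})$, which is $O(m^{-c})$ for small $\kappa$.
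\end{itemize}
Therefore $A\le C/L$, and (III) does not occur.

\medskip\noindent\emph{Step 5: the norm grows before time $\bar S$.}
By the choice of $\bar S$, some solution of \eqref{e:limit} blows up at a time $S_1<\bar S$, and by Step 1 some rescaled neuron starts within $o(1)$ of it. Suppose that (IV) occurs. For any fixed $K'>K+1$, this neuron reaches $|u|=K'L$ before $S_1$. By Step 3, $Y=|u|/L$ then satisfies
\[
\frac{dY}{dS}\ge c(1+\rho Y)Y^{p-1}-CY\frac{dA}{dS}\ge cY^2-CY\frac{dA}{dS},
\]
because $p\ge3$ or $\rho_\infty>0$. The constants do not depend on $K'$. As $A=o(1)$, $Y$ becomes infinite within a further time $C/K'$. For large $K'$ this is before $\bar S$, which is impossible. So (I) occurs.

\medskip\noindent\emph{Step 6: conclusion.}
Put $T_m=\tau_*/(\mu\eps^{p-2})$. By (I), $\RD(T_m)\ge cm^\kappa$. This finishes the critical case.

In the other cases, neurons that have not escaped contribute at most $(K+1)^2L^2=o(m^{2\kappa})$ to $\avg|u_k|^2$. By \eqref{e:opt} and Step 3, all escaped neurons have $|h(\hat u_k)|\ge(1-2\omega)h_*$ for large $m$. Thus
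\[
\CD_{\mathcal K_h}(T_m)\le\max\big\{\dist(v,\mathcal K_h)^2:\ |v|=1,\ |h(v)|\ge(1-2\omega)h_*\big\}+o(1).
\]
By compactness the maximum tends to zero with $\omega$. Letting $\omega\to0$ slowly enough with $m$ proves (b).

For (c) we have $\rho_\infty=0$, $\vartheta_\infty=1$ and $\mu=\nu$. The scalar system started from $(X,Y)$ blows up at time $1/(p(p-2)XY^{p-2})$. On $X^2+Y^2\le1$ this is least at $X^2=1/(p-1)$, $Y^2=(p-2)/(p-1)$, so
\[
\mathsf t_\infty=\frac{(p-1)^{(p-1)/2}}{p\,(p-2)^{p/2}} .
\]
Hence $S=\mathsf t_\infty/h_*$ corresponds to $t=T_m^*$. By \eqref{e:opt} and $S\le\bar S$, we have $|T_m/T_m^*-1|\le\omega$. Before $(1-\omega)T_m^*$ no neuron has escaped. Up to that time bulk neurons move by $o(1)$, while the others are of size $O(L)$ and form a fraction $o(L^{-2})$. So $\RD=o(1)$ on that interval. \qed

\section{Critical Regime}\label{a:crit}

We prove Theorem~\ref{t:crit} in the notation of Section~\ref{a:first}. Here $m\mu\eps\asymp1$.

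\medskip\noindent\emph{Part (a).}
We have $r(0)=\y+o(1)$ by Lemma~\ref{l:init}(iii). On $[0,1]$, \eqref{e:linmap} gives $\|G\|\le C$, so $|r'|=m\mu|DG\zeta|\le C$. Thus $\ell=z+O(\tau)+o(1)$, and
\[
Z_{ub}=\tau z+O(\tau^2)+o(1),\qquad Z_{uu}-I=\tfrac12\rho^2\tau^2zz^\top+O(\tau^3)+o(1).
\]
One of $\vartheta,\rho$ equals $1$, so $\|N\|\ge c\tau^2$ at a small fixed $\tau$. Apply \eqref{e:RDN}.

\medskip\noindent\emph{Part (b).}
Now $Q=1$, the matrix $J$ has rank $n$, and $r'=-m\mu\eps\,Gr$. Run the flow as long as $\int_0^\tau|r|\le A_0$, for a fixed $A_0$. Let $W$ be the $m\times d$ matrix with rows $u_k$, let $b=(b_k)_{k\le m}$, and put
\[
\mathcal I=m^{-1}\big(\rho^2WW^\top-bb^\top\big).
\]
The linear flow in \eqref{e:linmap} conserves each $\rho^2u_k\cdot u_l-b_kb_l$. Hence $\|\mathcal I(\tau)-\mathcal I(0)\|=O(\eps L^3)$.

Since $\avg g_kg_k^\top\to I$, the $d$ largest eigenvalues of $\mathcal I(0)$ are $\rho^2+o(1)$, and the smallest is $-\vartheta^2+o(1)$. From $\rho^2WW^\top/m\succeq\mathcal I$ and $bb^\top/m\succeq-\mathcal I$ we obtain
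\[
\rho^2W^\top W/m\succeq(\rho^2-o(1))I_d,\qquad|b|^2/m\ge\vartheta^2-o(1).
\]
As $\rho^2+\vartheta^2\ge1$, it follows that
\[
G=J\Big(\frac{\rho^2W^\top W}{m}+\frac{|b|^2}{m}I_d\Big)J^\top+o(1)\succeq\tfrac12JJ^\top .
\]
So $|r(\tau)|\le Ce^{-c\tau}$, with constants independent of $A_0$. For $A_0>C/c$ the constraint is never attained. Then $Z$ is bounded for all time, and \eqref{e:RDN} gives the claim.

\medskip\noindent\emph{Part (c).}
Here $\gamma=1$ and $\gamma_2>\frac12$, so
\[
\gamma_1+p\big(\gamma_2-\tfrac12\big)=\tfrac12+(p-1)\big(\gamma_2-\tfrac12\big)>0 .
\]
Theorem~\ref{t:cond}(b) applies. \qed

\end{document}
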